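# Sharp Limits on Improving Truncated Rank-Based Tests for Two-Part Models under Local Shift and Prevalence Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microbiome abundances contain many zeros, and truncated Wilcoxon and Kruskal–Wallis tests have been proposed for comparing them between groups. We determine how far the worst-case efficiency of these tests can be improved. The number of groups and the proportion of zeros are fixed, and the non-zero part has finite variance and Fisher information. The alternatives are local, and they shift the abundance and change the prevalence in the same direction. A guarantee consists of a worst-case efficiency for each effect, with the two contributions required to add when both are present. We find exactly which guarantees can be given by any test, rank-based or not. The boundary is attained by rank tests whose scores are built from parabolic cylinder functions. One of them is never less efficient than the ANOVA test under shifts. Under shifts, the truncated tests keep the Hodges–Lehmann bound 0.864 for every proportion of zeros, while the standard tests do not. The truncated tests are not on the boundary. However, when at least half of the observations are zero, no test can give their guarantee with less than 94% of their sample size. We also find an optimal test, again rank-based, for the case in which only one of the two effects is present.

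**Keywords:** Asymptotic relative efficiency; Detection limit; Maximin test; Truncation; Two-part model.

## 1. Introduction

In a microbiome study, a bacterial taxon is recorded as zero when it is absent or too rare to be detected. Such zeros are often the majority of the data. For example, they make up over 62.5% of the Crohn's disease data analyzed by Wang, Chen and Li (2023). Groups of subjects can then differ in the prevalence of a taxon, in its abundance among carriers, or in both. These data are commonly described by a two-part model, which mixes a point mass at zero with a continuous distribution (Lachenbruch, 2001).

The standard Wilcoxon test gives all zeros their average rank. Sugiura (1963) studied it for zeros produced by censoring. Follmann, Fay and Proschan (2009) and Hallstrom (2010) proposed to discard a common fraction of zeros before ranking. Wang, Chen and Li (2023) extended Hallstrom's test to unequal sample sizes and several groups. They reported large efficiency gains over the standard tests, and argued that prevalence and abundance rarely change in opposite directions. Wei et al. (2025) derived the Pitman efficiency of the truncated two-sample test relative to the standard one under local alternatives. These results compare particular tests. They leave open how much more a different test could gain.

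For continuous data, the worst-case version of this question has a classical answer. Under shifts, the efficiency of the Wilcoxon test relative to the $t$-test is at least $108/125=0.864$ (Hodges and Lehmann, 1956). Normal scores raise the bound to one (Chernoff and Savage, 1958), and no test has a larger bound. Hallin, Swan and Verdebout (2013) review many extensions, and Deb, Bhattacharya and Sen (2021) give multivariate ones. We know of no corresponding result for two-part models. The difficulty is that there are two effects, and efficiency for one is obtained at the expense of the other.

In this paper, we determine this trade-off exactly, over all tests, for local alternatives in which the two effects have the same direction. The optimal tests form an explicit one-parameter family of rank tests. Apart from the test that only counts zeros, their scores have no jump between the zeros and the smallest non-zero value. This is also what distinguishes the truncated Wilcoxon test from the standard one. Under our worst-case criterion, the sample size of the truncated tests can always be reduced, but never by 13.6%, and by at most 6% when at least half of the observations are zero.

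We use several known ideas. The model for the zeros is of the type proposed by Moulton and Halsey (1995). Maximin efficiency for rank tests goes back to Gastwirth (1966), and Bose and Slud (1995) discuss Bayesian variants. Our Lemma 2 adapts the elementary approach of Gastwirth and Wolff (1968) to a point mass. The use of least favorable densities follows Huber (1964) and Jaeckel (1971). Squared parabolic cylinder functions have appeared before as least informative densities in robust estimation of location (Shevlyakov and Vilchevski, 2002). All proofs are given in the Supplementary Materials.

## 2. Worst-case efficiency of the truncated rank-based tests

### 2.1. A two-part model with shift and prevalence effects

Consider $K\ge2$ independent samples of sizes $N_1,\dots,N_K$, with total $N\to\infty$ and $N_i/N\to\lambda_i>0$. Fix $\theta\in(0,1)$ and write $q=1-\theta$. Under the null hypothesis, every observation has the distribution
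$$P_f=q\,\delta_0+\theta f .$$
The density $f$ belongs to the class $\mathcal F$ of densities on $(0,\infty)$ that have a finite second moment and finite Fisher information. The latter means that $\sqrt f$ is locally absolutely continuous with a square-integrable derivative. Let $F$ be the distribution function of $f$, let $f(0)$ be its right limit at zero, and put
$$\mu_f=\int_0^\infty xf,\qquad V_f=\int_0^\infty x^2f-\theta\mu_f^2,\qquad v_f=\int_0^\infty\frac{f'^2}{f}-f(0)^2 .$$
The variance of $P_f$ is $\theta V_f$, and $v_f$ is the variance of $f'/f$ under $f$.

One may think of an observation as a log abundance measured from the detection limit. Extend $f$ below zero so that its Fisher information stays finite and $\theta\int_{\mathbb R}f<1$. This is always possible, and the choice does not affect the results. The alternative with shift $\tau$ and prevalence change $\eta$ has density
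$$\theta e^{\eta}f(x-\tau),\qquad x>0,$$
and the remaining mass at zero. It thus allows both absence and non-detection.

Let $\omega$ be a unit vector in $\mathcal C=\{\omega\in\mathbb R^K:\sum_i\sqrt{\lambda_i}\,\omega_i=0\}$. We consider the local alternatives in which group $i$ has
$$\tau_i=a\,\omega_i\sqrt{\frac{V_f}{\theta N_i}},\qquad \eta_i=b\,\omega_i\sqrt{\frac{q}{\theta N_i}},\qquad a,b\ge0. \tag{1}$$
Because $a$ and $b$ have the same sign, we call the effects *concordant*. The likelihood score of (1) is $a\ell_f+bz$, where
$$\ell_f(x)=-\sqrt{\frac{V_f}{\theta}}\left\{\frac{f'(x)}{f(x)}1_{x>0}+\frac{\theta f(0)}{q}1_{x=0}\right\},\qquad z(x)=\frac{1_{x>0}-\theta}{\sqrt{\theta q}} .$$
Inner products and norms are taken in $L^2(P_f)$.

The scaling in (1) refers to two familiar tests. If $b=0$, the ANOVA test, which is the $t$-test for $K=2$, has limiting noncentrality $a^2$. If $a=0$, the chi-square test on the numbers of zeros has limiting noncentrality $b^2$.

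### 2.2. Rank score tests and efficiency guarantees

A *score* is a non-negative, non-decreasing, continuously differentiable function $J$ on $[0,1)$ with $0<\int_0^1J^2<\infty$. Suppose that $n$ of the pooled observations are non-zero. Give the $j$th smallest of them the value $\mathrm E J(U_{j:n})$, where $U_{j:n}$ is a uniform order statistic. Give every zero the value $0$. Let $\bar c_i$ be the mean of these values in group $i$, and let $\bar c$ and $\hat s^2$ be their pooled mean and variance. Define
$$S_J=\Big(\sqrt{N_i}\,(\bar c_i-\bar c)/\hat s\Big)_{i\le K},\qquad T_J=|S_J|^2 .$$
The test compares $T_J$ with the $\chi^2_{K-1}$ distribution. The population version of the standardized score is
$$\psi_J(x)=\frac{J(F(x))1_{x>0}-\theta\int_0^1 J}{\sqrt\theta\,\sigma_J},\qquad \sigma_J^2=\int_0^1J^2-\theta\Big(\int_0^1J\Big)^2 .$$

**Lemma 1.** *Under (1), $T_J$ converges in distribution to a noncentral $\chi^2_{K-1}$ variable with noncentrality $\{aA_J(f)+bB_J\}^2$, where*
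$$A_J(f)=\langle\psi_J,\ell_f\rangle=\frac{\sqrt{V_f}}{\sigma_J}\Big\{J(0)f(0)+\int J'(F)f^2\Big\},\qquad B_J=\langle\psi_J,z\rangle=\frac{\sqrt q}{\sigma_J}\int_0^1J .$$
*The truncated Wilcoxon and Kruskal–Wallis statistics of Wang, Chen and Li (2023) equal $T_J+o_P(1)$ with $J(u)=u$. The standard tie-corrected statistics equal $T_J+o_P(1)$ with $J(u)=u+q/(2\theta)$.*

Truncation therefore removes the jump $J(0)$. The result is asymptotically a percentile-modified test in the sense of Gastwirth (1965). We use the subscripts $tW$ and $W$ for the truncated and standard tests, for every $K$.

Fix a level $\alpha\in(0,1)$ and a number $d>0$. Let $\Pi(d)$ be the power of the level-$\alpha$ $\chi^2_{K-1}$ test at noncentrality $d^2$. This is the target power. A sequence of tests is *valid* if the upper limit of its size is at most $\alpha$ under each $P_f$, $f\in\mathcal F$. It need not be based on ranks.

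**Definition.** A valid test has *guarantee* $(A,B)\in[0,\infty)^2$ if the lower limit of its power under (1) is at least $\Pi(d)$ for every $f\in\mathcal F$, every $\omega$, and all $a,b\ge0$ with $Aa+Bb\ge d$.

Thus $A^2$ is a lower bound on the Pitman efficiency relative to the ANOVA test under shifts. Likewise, $B^2$ is a lower bound relative to the zero-count test under prevalence changes. When both effects are present, their contributions add. Since $a$ and $b$ grow like $\sqrt N$ for given effects, a test with guarantee $(cA,cB)$ covers the same effects with $c^{-2}$ times as many observations.

Write $A_J=\inf_{f\in\mathcal F}A_J(f)$. By Lemma 1, $T_J$ has guarantee $(A,B)$ if and only if $A\le A_J$ and $B\le B_J$.

### 2.3. Guarantees of the truncated and standard tests

The following lemma identifies the worst density for a score.

**Lemma 2.** *Let $g$ be a density with distribution function $G$ and a finite second moment. Suppose that $g$ is continuous and positive on $[0,L)$ and vanishes beyond $L\le\infty$. If a score $J$ satisfies*
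$$J'(G(x))\,g(x)^2=\int_x^\infty(y-\theta\mu_g)\,g(y)\,dy,\qquad 0\le x<L, \tag{2}$$
*then $\sqrt{V_f}\int J'(F)f^2\ge V_g^{3/2}$ for every $f\in\mathcal F$. The two sides are equal when $f$ is replaced by $g$.*

**Theorem 1.** *Let $r=\sqrt{4(1-\theta)/(4-\theta)}$ and*
$$H(\theta)=\frac{27\,(2+r)(2+3r+3r^2)^3}{500\,(1+r)^5(1+2r^2)} .$$
*Under model (1),*
$$A_{tW}^2=H(\theta),\quad B_{tW}^2=\frac{3q}{1+3q},\qquad A_W^2=H(\theta)\,\frac{\theta^2(1+3q)}{\theta^2+3q},\quad B_W^2=\frac{3q}{\theta^2+3q}.$$
*Moreover, $H(\theta)>108/125$ for all $\theta\in(0,1)$, and $H(\theta)\to108/125$ both as $\theta\to0$ and as $\theta\to1$.*

The truncated tests thus keep the Hodges–Lehmann bound for every proportion of zeros. For the standard tests, the worst-case efficiency under shifts tends to zero at the rate $\theta^2$.

## 3. Optimal tests for concordant effects

### 3.1. Rank tests with parabolic cylinder scores

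Each density $f$ places a restriction on all tests.

**Lemma 3.** *If a valid test has guarantee $(A,B)$, then $Aa+Bb\le\|a\ell_f+bz\|$ for all $f\in\mathcal F$ and all $a,b\ge0$.*

We look for a score and a density that give equality in Lemmas 2 and 3 at the same time. Let $D_\nu$ be the parabolic cylinder function, which satisfies
$$D_\nu''(y)=\big(y^2/4-\nu-\tfrac12\big)D_\nu(y),\qquad D_\nu(y)\sim y^\nu e^{-y^2/4}\quad(y\to\infty). \tag{3}$$
For $0\le\nu\le1$, define the density
$$f_\nu(x)\propto D_\nu(x-m_\nu)^2,\qquad x>0,$$
where $m_\nu>0$ is chosen so that $m_\nu=\theta\mu_{f_\nu}$. Let $\bar\nu$ be the smallest $\nu$ with $D_\nu(-m_\nu)=0$. Put $J_{\bar\nu}\equiv1$ and
$$J_\nu(u)=\frac{f_\nu'}{f_\nu}(0)-\frac{f_\nu'}{f_\nu}\big(F_\nu^{-1}(u)\big),\qquad 0\le\nu<\bar\nu. \tag{4}$$
We shorten the subscripts $f_\nu$ and $J_\nu$ to $\nu$, and write $M_\nu=\int_0^1J_\nu$.

**Lemma 4.** *The number $m_\nu$ exists and is unique, and $0<\bar\nu<1$. For $\nu<\bar\nu$, the function $J_\nu$ is an unbounded score with $J_\nu(0)=0$, and*
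$$\sigma_\nu^2=v_\nu+qM_\nu^2,\qquad A_\nu=A_{J_\nu}(f_\nu)=\frac{V_\nu^{3/2}}{\sigma_\nu},\qquad B_\nu=\frac{\sqrt q\,M_\nu}{\sigma_\nu}. \tag{5}$$
*For $0\le\nu\le\bar\nu$ there are $a_\nu,b_\nu\ge0$ such that, under $P_{f_\nu}$,*
$$\psi_\nu=a_\nu\ell_\nu+b_\nu z,\qquad a_\nu A_\nu+b_\nu B_\nu=1. \tag{6}$$
*The functions $A_\nu,B_\nu,a_\nu,b_\nu$ are continuous on $[0,\bar\nu]$. We have $a_\nu>0$ for $\nu<\bar\nu$ and $b_\nu>0$ for $\nu>0$. At the end points, $A_0=a_0=1$, $b_0=0$, and $(A_{\bar\nu},B_{\bar\nu})=(a_{\bar\nu},b_{\bar\nu})=(0,1)$.*

The scores (4) depend on $\theta$. For fixed $\nu<\bar\nu$, replacing $\theta$ by $n/N$ does not change the limiting power (Supplementary Section E).

### 3.2. The efficiency frontier over all tests

**Theorem 2.** *Consider model (1) with any fixed $\theta$, $K$, $\alpha$ and $d$.*

*(a) A valid test with guarantee $(A,B)$ exists if and only if $A\le A_\nu$ and $B\le B_\nu$ for some $\nu\in[0,\bar\nu]$. The rank test $T_{J_\nu}$ is then such a test.*

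*(b) If a score $J$ is not a multiple of any $J_\nu$, then $A_\nu>A_J$ and $B_\nu>B_J$ for some $\nu$.*

The frontier does not depend on the number of groups, the allocation, the level or the target power. Tests that estimate $f$, or that combine the two parts nonlinearly, cannot pass it. By part (b), every non-constant score with a jump at zero can be improved in both coordinates.

One end of the frontier is the zero-count test. The other end gives a Chernoff–Savage theorem for data with zeros. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Corollary 1.** *The number $m_0$ solves $\theta\varphi(m_0)=q\,m_0\Phi(m_0)$, and*
$$J_0(u)=m_0+\Phi^{-1}\{1-(1-u)\Phi(m_0)\}.$$
*Under (1) with $b=0$, the Pitman efficiency of $T_{J_0}$ relative to the ANOVA test is at least one for every $f\in\mathcal F$. No valid test has a guarantee with $A>1$. A guarantee $(1,B)$ requires $B^2\le qm_0^2/\theta^2$, and this bound tends to $2/\pi$ as $\theta\to0$.*

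The score $J_0$ is a one-sided version of the minimax rank score of Jaeckel (1971). Here the proportion of zeros determines the cut-off.

### 3.3. Distance of the truncated tests from the frontier

Let $\rho(\theta)$ be the smallest value of $c^{-2}$ for which some valid test has guarantee $(cA_{tW},cB_{tW})$. This is the smallest fraction of the sample size with which any test can give the guarantee of the truncated tests. Theorem 2 determines it exactly, and the next theorem gives explicit bounds.

**Theorem 3.** *Under model (1), $108/125<\rho(\theta)<1$ for all $\theta\in(0,1)$, and $\rho(\theta)\to108/125$ as $\theta\to1$. If $\theta\le1/2$, then*
$$\rho(\theta)\ \ge\ 1-\frac{0.15}{4-3\theta}\ \ge\ 0.94 .$$

With few zeros, nearly all of the classical saving of 13.6% is available. With many zeros, the need to detect prevalence changes removes most of it. Table 1 evaluates the formulas.

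**Table 1.** Squared guarantees $(A^2,B^2)$ and the lower bound in Theorem 3.

| Zeros | Standard tests | Truncated tests | $T_{J_0}$ | $\rho(\theta)\ge$ |
|---|---|---|---|---|
| 50% | (0.318, 0.857) | (0.891, 0.600) | (1, 0.512) | 0.940 |
| 70% | (0.112, 0.959) | (0.878, 0.677) | (1, 0.573) | 0.951 |
| 90% | (0.012, 0.996) | (0.868, 0.730) | (1, 0.618) | 0.959 |

## 4. An optimal rank-based test for a single effect of unknown type

Suppose now that only one effect is present, but we do not know which. Fix $a,b>0$ and a weight $w\in(0,1)$. For a valid test, let $\beta_1$ be the infimum of the lower limiting power over all $f\in\mathcal F$, all $\omega$, and all effects $(a',0)$ with $a'\ge a$. Define $\beta_2$ in the same way for the effects $(0,b')$ with $b'\ge b$.

Let $\Lambda(s)$ be the average of $\exp(\omega\cdot s)$ over the unit vectors $\omega\in\mathcal C$. For $K=2$ it is a hyperbolic cosine. For $\nu<\bar\nu$, put $I_\nu=\|\ell_\nu\|^2$ and
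$$R_2=S_{J_{\bar\nu}},\qquad R_1=(S_{J_\nu}-b_\nu R_2)/a_\nu ,$$
$$L_\nu=w\,e^{-a^2I_\nu/2}\Lambda(aR_1)+(1-w)\,e^{-b^2/2}\Lambda(bR_2).$$
This is a rank statistic, and its limiting null distribution does not depend on $f$.

**Theorem 4.** *For any fixed $\theta,K,\alpha,a,b$ and $w$, there is a $\nu\in[0,\bar\nu)$ such that the test of limiting size $\alpha$ that rejects for large $L_\nu$ maximizes $w\beta_1+(1-w)\beta_2$ among all valid tests.*

The same family of densities is therefore least favorable for this criterion. The index $\nu$ is any root of equation (S7) below.

## 5. Discussion

We have found the exact worst-case efficiency frontier for local concordant alternatives in a two-part model. The result supports the use of truncation. The truncated tests keep the Hodges–Lehmann bound, share the continuity at zero of the optimal non-constant scores, and are within 6% of the frontier when at least half of the data are zero.

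The results have several limitations. First, they concern the worst case over $f$, and larger gains are possible at a particular density. Second, they are asymptotic, with $\theta$ and $K$ fixed and a detection limit common to all groups. The ANOVA benchmark codes the zeros at that limit. Third, the constant 0.94 is a convenient bound and is not claimed to be sharp. It applies to the guarantee defined in Section 2.2, and not to the weaker requirement of Section 4.

## References

Bose, S. and Slud, E. (1995). Maximin efficiency-robust tests and some extensions. *J. Statist. Plann. Inference* **46** 105–121.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29** 972–994.

Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

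Follmann, D., Fay, M. P. and Proschan, M. (2009). Chop-lump tests for vaccine trials. *Biometrics* **65** 885–893.

Gastwirth, J. L. (1965). Percentile modifications of two sample rank tests. *J. Amer. Statist. Assoc.* **60** 1127–1141.

Gastwirth, J. L. (1966). On robust procedures. *J. Amer. Statist. Assoc.* **61** 929–948.

Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.* **39** 2128–2130.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. Academic Press.

Hallin, M., Swan, Y. and Verdebout, T. (2013). On Hodges and Lehmann's "$6/\pi$ result". arXiv:1304.1390.

Hallstrom, A. P. (2010). A modified Wilcoxon test for non-negative distributions with a clump of zeros. *Stat. Med.* **29** 391–400.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27** 324–335.

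Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

Jaeckel, L. A. (1971). Robust estimates of location: symmetry and asymmetric contamination. *Ann. Math. Statist.* **42** 1020–1034.

Lachenbruch, P. A. (2001). Comparisons of two-part models with competitors. *Stat. Med.* **20** 1215–1234.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Moulton, L. H. and Halsey, N. A. (1995). A mixture model with detection limits for regression analyses of antibody response to vaccine. *Biometrics* **51** 1570–1578.

Olver, F. W. J. et al., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge Univ. Press.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Shevlyakov, G. L. and Vilchevski, N. O. (2002). *Robustness in Data Analysis: Criteria and Methods*. VSP.

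Sugiura, N. (1963). On a generalization of the Wilcoxon test for censored data. *Osaka Math. J.* **15** 257–268.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

Wang, W., Chen, E. and Li, H. (2023). Truncated rank-based tests for two-part models with excessive zeros and applications to microbiome data. *Ann. Appl. Stat.* **17**. arXiv:2110.05368.

Wei, C., Nguyen, P., Zelditch, B. and Chen, J. (2025). Beyond basic A/B testing: improving statistical efficiency for business growth. arXiv:2505.08128.

---

# Supplementary Materials

## A. Basic properties

For $\psi\in L^2(P_f)$ with mean zero, let $S(\psi)$ have coordinates $\sqrt{N_i}(\bar\psi_i-\bar\psi)$. Here $\bar\psi_i$ and $\bar\psi$ are the group and pooled means of $\psi(X)$. Integrals in which $f$ or $f'$ is a factor are taken over $\{f>0\}$.

**Property 1.** Under (1), put $h=a\ell_f+bz$. Any finite collection of vectors $S(\psi)$ is asymptotically jointly normal on $\mathcal C$. The limiting means are $\langle\psi,h\rangle\omega$, and the cross-covariances are $\langle\psi,\tilde\psi\rangle$ times the identity of $\mathcal C$.

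*Proof.* The map $(\tau,\eta)\mapsto e^{\eta/2}\sqrt{f(\cdot-\tau)}$ is differentiable in $L^2$, because $\sqrt f$ has a square-integrable derivative. Near $(0,0)$, the mass at zero, $1-\theta e^\eta\int_{-\tau}^\infty f$, is positive and continuously differentiable. The model is therefore differentiable in quadratic mean, with the score stated after (1). By van der Vaart (1998, Theorem 7.2), the log likelihood ratio of (1) to the null is
$$\omega\cdot S(h)-\|h\|^2/2+o_P(1).$$
In particular, (1) is contiguous to the null. The central limit theorem and Le Cam's third lemma give the claim. ∎

**Property 2.** For every score, $S_J=S(\psi_J)+o_P(1)$ under the null and under (1).

*Proof.* Work under the null. Let $\epsilon_j$ be the value assigned to the $j$th pooled observation $X_j$, minus $J(F(X_j))1_{X_j>0}$. For square-integrable $J$, the exact rank score of a uniform observation $U$ converges to $J(U)$ in mean square (Hájek and Šidák, 1967, Section V.1.4). Conditioning on which observations are non-zero gives $\mathrm E\epsilon_1^2\to0$.

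The $\epsilon_j$ are exchangeable. For constants $t_j$ with sum zero,
$$\mathrm E\Big(\sum_jt_j\epsilon_j\Big)^2=(\mathrm E\epsilon_1^2-\mathrm E\epsilon_1\epsilon_2)\sum_jt_j^2\le2\,\mathrm E\epsilon_1^2\sum_jt_j^2. \tag{S1}$$
Hence $\sqrt{N_i}(\bar\epsilon_i-\bar\epsilon)\to0$ in mean square. Also $N^{-1}\sum_j\epsilon_j^2\to0$ in probability, so $\hat s^2\to\theta\sigma_J^2$. Contiguity extends the conclusion to (1). ∎

**Property 3.** Fix $f$, a weight $w\in[0,1]$, and two non-zero effects with likelihood scores $h_1$ and $h_2$. For a valid test, let $p_k$ be the infimum over $\omega$ of its lower limiting power at $h_k$. Then $wp_1+(1-w)p_2$ is at most its value for the test of limiting size $\alpha$ under $P_f$ that rejects for large values of
$$w\,e^{-\|h_1\|^2/2}\Lambda(S(h_1))+(1-w)\,e^{-\|h_2\|^2/2}\Lambda(S(h_2)). \tag{S2}$$
In particular, $p_1\le\Pi(\|h_1\|)$.

*Proof.* In a locally asymptotically normal model, every sequence of tests has a subsequence whose power converges, at all local parameters, to that of a test in the Gaussian limit model (Lehmann and Romano, 2005, Theorem 13.4.1). This limit test has level $\alpha$.

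Choose $\omega$ uniformly, and choose $h_1$ or $h_2$ with probabilities $w$ and $1-w$. The average power of the limit test is at least $wp_1+(1-w)p_2$. In the limit model, (S2) is the likelihood ratio of this mixture. By the Neyman–Pearson lemma, its test maximizes the average power. By rotation invariance, the power of that test does not depend on $\omega$. For $w=1$ it is the chi-square test, because $\Lambda(s)$ increases with $|s|$ on $\mathcal C$. ∎

## B. Proof of Lemma 1

Since $\|\psi_J\|=1$, the limit follows from Properties 1 and 2. The formula for $B_J$ is immediate, and
$$\langle\psi_J,\ell_f\rangle=-\frac{\sqrt{V_f}}{\sigma_J}\int J(F)f'.$$
This integral converges absolutely by the Cauchy–Schwarz inequality. Substitute $J(F(x))=J(0)+\int_0^xJ'(F)f$. Fubini's theorem and $-\int_t^\infty f'=f(t)$ give the formula for $A_J(f)$.

By contiguity, it suffices to prove the remaining claims under the null. Let $n_i$ be the number of non-zero values in group $i$, and let $p=\max_in_i/N_i$. Truncation keeps $\lfloor pN_i\rfloor$ observations of group $i$. Rank in increasing order; the opposite order only changes signs. Let $s_i$ be the centered rank sum of group $i$ in the truncated data, and let $s_i^0$ be its centered rank sum among the non-zero data. Counting pairs formed by a zero and a non-zero value gives
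$$s_i=s_i^0+\frac p2\,(n_iN-N_in)+O(N).$$
The remainder also absorbs the rounding and the centering correction used by Wang, Chen and Li. For $J(u)=u$, the assigned values are $j/(n+1)$, so
$$(n+1)N_i(\bar c_i-\bar c)=s_i^0+\frac{n+1}{2N}\,(n_iN-N_in).$$
In $L^4$, we have $p-(n+1)/N=O(N^{-1/2})$ and $n_iN-N_in=O(N^{3/2})$. The two displays therefore differ by $O(N)$ in $L^2$. Since $(n+1)/N$ is bounded and tends to $\theta$, the proof of Property 2 yields
$$\frac{s_i}{N\sqrt{N_i}}-\theta^{3/2}\sigma_J\,S(\psi_J)_i\to0\quad\text{in }L^2 .$$

The truncated statistics add the squares of the $K-1$ contrasts $\sum_{j\le i}(N_{i+1}s_j-N_js_{i+1})$, each divided by its null variance or a consistent estimate of it. As linear forms in $(s_j/\sqrt{N_j})_j$, these contrasts are orthogonal to each other and to $(\sqrt{N_j})_j$. The sum is thus $|S(\psi_J)|^2+o_P(1)$.

For the standard tests, subtract the midrank of the zeros from all ranks and divide by $n+1$. The zeros receive $0$, and the $j$th non-zero value receives
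$$\frac{j}{n+1}+\frac{N-n-1}{2(n+1)}.$$
The second term tends to $q/(2\theta)$ in probability, which proves the last claim. ∎

## C. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Put $m=\theta\mu_g$ and $Q=G^{-1}$, with $Q(0)=0$. Let $W(u)=\int_u^1(Q-m)$. Condition (2) says that $J'=WQ'^2$, so $W\ge0$. By Fubini's theorem,
$$\int J'(G)g^2=\int_0^1WQ'=\int y(y-m)g(y)\,dy=V_g .$$
This proves the equality for $g$. For $f\in\mathcal F$, the Cauchy–Schwarz inequality gives
$$\int J'(F)f^2\cdot\int_0^\infty W(F)\ \ge\ \Big\{\int W(F)Q'(F)f\Big\}^2=V_g^2 .$$
Let $X\sim P_f$ and $Y=Q(F(X))$. Then $Y\sim q\delta_0+\theta g$, with mean $m$ and variance $\theta V_g$. Since $W(F(x))=\int_x^\infty\{Q(F)-m\}f$, Fubini's theorem gives
$$\int_0^\infty W(F)=\int y\{Q(F(y))-m\}f(y)\,dy=\frac{\operatorname{Cov}(X,Y)}{\theta}\le\sqrt{V_fV_g}.$$
The last two displays prove the lemma. ∎

*Proof of Lemma 3.* We may assume $Aa+Bb>0$, and then rescale $(a,b)$ so that $Aa+Bb=d$. The guarantee and Property 3 give $\Pi(d)\le\Pi(\|a\ell_f+bz\|)$. The function $\Pi$ is strictly increasing. ∎

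## D. Proof of Theorem 1

We have $0<r<1$ and
$$\theta=\frac{4(1-r^2)}{4-r^2},\qquad 1+3q=4-3\theta=\frac{4(1+2r^2)}{4-r^2}.$$
Put $m=1-r$, and define the density
$$g(x)=\frac{1-(x-m)^2}{Z},\quad 0\le x<2-r,\qquad Z=\frac{(2-r)^2(1+r)}3 .$$
On this interval, $\int_x^\infty(y-m)g=Zg(x)^2/4$. At $x=0$ this reads $\mu_g-m=3r^2/\{4(1+r)\}$, which gives $\theta\mu_g=m$. Hence (2) holds with $J(u)=Zu/4$. By Lemma 2 and direct integration, every $f\in\mathcal F$ satisfies
$$V_f\Big(\int f^2\Big)^2\ \ge\ V_g\Big(\int g^2\Big)^2=\frac Z4\Big(\int g^2\Big)^3,\qquad \int g^2=\frac{3(2+3r+3r^2)}{5(2-r)(1+r)^2}.$$

Take smooth functions $0\le\chi_k\uparrow1$ with compact support in $(0,2-r)$. The densities proportional to $\chi_k^2g$ belong to $\mathcal F$ and vanish at zero. By dominated convergence, they attain the bound in the limit. Thus, for $J(u)=u+c$ with $c\ge0$,
$$A_J^2=\frac{Z(\int g^2)^3}{4\sigma_J^2},\qquad B_J^2=\frac{q(c+\frac12)^2}{\sigma_J^2},\qquad \sigma_J^2=\frac1{12}+q\big(c+\tfrac12\big)^2 .$$
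Taking $c=0$ and $c=q/(2\theta)$ gives the four formulas. Finally, expanding the polynomials shows that
$$H(\theta)-\frac{108}{125}=\frac{27\,r^2(1-r)(24+64r+69r^2+30r^3+5r^4)}{500\,(1+r)^5(1+2r^2)}. \tag{S3}$$
This is positive for $0<r<1$ and vanishes at both ends. ∎

## E. Proof of Lemma 4

We first record an identity. For $f\in\mathcal F$ and any real $M$, evaluation at $x=0$ and at $x>0$ gives
$$\frac{\ell_f}{\sqrt{V_f}}+\frac{qM-f(0)}{\sqrt q}\,z=\frac{\{M-f(0)-f'/f\}1_{x>0}-\theta M}{\sqrt\theta}. \tag{S4}$$
Under $f$, the function $-f'/f$ has mean $f(0)$ and variance $v_f$. The squared norm of (S4) is therefore $v_f+qM^2$.

*Existence of the family.* We use the following standard facts (Olver et al., 2010, Chapter 12). The function $k_\nu(y)=e^{y^2/4}D_\nu(y)$ is jointly analytic in $(\nu,y)$, with $k_0=1$ and $k_1(y)=y$. For $0\le\nu<1$,
$$k_\nu'(y)=\frac{\nu}{\Gamma(1-\nu)}\int_0^\infty t^{-\nu}e^{-yt-t^2/2}\,dt .$$
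Hence $k_\nu$ is non-decreasing and concave for $0\le\nu\le1$, and $k_\nu'>0$ if $\nu>0$. Both $k_\nu'$ and $|k_\nu''|$ are non-increasing. On each half-line $[y_0,\infty)$, the functions $k_\nu,k_\nu',k_\nu''$ are therefore $O(1+|y|)$, uniformly in $\nu$. This gives the convergence and continuity of all integrals below.

Let $\bar y(\nu,m)$ be the mean of the density proportional to $D_\nu^2$ on $(-m,\infty)$. The equation for $m_\nu$ is
$$qm-\theta\,\bar y(\nu,m)=0 .$$
The function $\bar y$ is positive at $m=0$ and non-increasing in $m$. So the left side increases strictly from a negative value to infinity. Its root is unique, positive and continuous in $(\nu,\theta)$. It follows that $f_\nu\in\mathcal F$, and that $V_\nu$, $v_\nu$ and $f_\nu(0)$ are continuous on $[0,1]$.

Since $k_0(-m_0)>0>k_1(-m_1)$, we have $0<\bar\nu<1$. For $\nu<\bar\nu$, monotonicity of $k_\nu$ shows that $f_\nu>0$ on $[0,\infty)$.

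*The worst density.* Fix $\nu<\bar\nu$, and write $m=m_\nu$, $y=x-m$ and $s(x)=J_\nu(F_\nu(x))$. Then
$$s'(x)=-(\log f_\nu)''(x)=1-2(\log k_\nu)''(y)\ge1 .$$
Together with finite Fisher information, this shows that $J_\nu$ is an unbounded score.

Write $f_\nu(x)=CD_\nu(y)^2$. Then $s'f_\nu=2C(D_\nu'^2-D_\nu D_\nu'')$, which vanishes at infinity. By (3), its derivative is $2C(D_\nu'D_\nu''-D_\nu D_\nu''')=-yf_\nu$. Consequently,
$$J_\nu'(F_\nu(x))f_\nu(x)^2=s'(x)f_\nu(x)=\int_x^\infty(t-m)f_\nu(t)\,dt. \tag{S5}$$
This is condition (2). Since $J_\nu(0)=0$, Lemmas 1 and 2 give the formulas for $A_\nu$ and $B_\nu$ in (5).

*The coefficients.* By (4), $M_\nu=f_\nu'(0)/f_\nu(0)+f_\nu(0)$. With $f=f_\nu$ and $M=M_\nu$, the right side of (S4) is $\sigma_\nu\psi_\nu$. This gives the formula for $\sigma_\nu^2$ and the first identity in (6), with
$$a_\nu=\frac1{\sigma_\nu\sqrt{V_\nu}},\qquad b_\nu=\frac{qM_\nu-f_\nu(0)}{\sigma_\nu\sqrt q}.$$
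Taking the inner product with $\psi_\nu$ gives the second identity in (6).

At $x=0$, (S5) reads $s'(0)f_\nu(0)=qm/\theta$. Also $f_\nu'(0)/f_\nu(0)=m+2k_\nu'(-m)/k_\nu(-m)$. Hence
$$qM_\nu-f_\nu(0)=2q\,\frac{k_\nu'(-m)}{k_\nu(-m)}+qm\Big\{1-\frac1{s'(0)}\Big\}.$$
This is zero for $\nu=0$ and positive for $\nu>0$.

*The end points.* For $\nu=0$ we have $s'=1$, and integrating (S5) gives $V_0=1$. Thus $a_0=A_0=1/\sigma_0$. By (6), both equal one.

As $\nu\uparrow\bar\nu$, $k_\nu(-m_\nu)$ tends to zero through positive values, while $k_\nu'(-m_\nu)$ has a positive limit. So $M_\nu\to\infty$, and both $(A_\nu,B_\nu)$ and $(a_\nu,b_\nu)$ tend to $(0,1)$. These are the values for $J_{\bar\nu}\equiv1$, for which $\psi_{\bar\nu}=z$. ∎

*Estimation of $\theta$.* For fixed $\nu<\bar\nu$, formula (4) remains well defined for nearby values of $\theta$. Its values and its $L^2$ norm are continuous in $\theta$, so it is continuous in $L^2(0,1)$. Let $\hat J_\nu$ be the score computed with $n/N$. Exact rank scores are conditional expectations. Given $n$, the change in an assigned value therefore has null mean square at most $\int_0^1(\hat J_\nu-J_\nu)^2=o_P(1)$. Applying (S1) conditionally on $n$ shows that Property 2 continues to hold.

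## F. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2(a).* Sufficiency follows from Lemma 1. Conversely, suppose that a valid test has guarantee $(A,B)$. Lemma 3 and (6) give
$$a_\nu(A-A_\nu)+b_\nu(B-B_\nu)\le0,\qquad 0\le\nu\le\bar\nu. \tag{S6}$$
At $\nu=0$ this says that $A\le1$. In particular, $A_\nu\le1$ for all $\nu$, since $(A_\nu,B_\nu)$ is itself a guarantee.

If $A<1$, continuity gives a $\nu>0$ with $A_\nu=A$. Since $b_\nu>0$, (S6) implies $B\le B_\nu$. If $A=1$, the first term of (S6) is non-negative, so $B\le B_\nu$ for all $\nu>0$. Letting $\nu\downarrow0$ gives $B\le B_0$. ∎

*Proof of Theorem 2(b).* Under $P_{f_\nu}$, the equality $\psi_J=\psi_\nu$ would force $J$ to be a multiple of $J_\nu$, because both assign the value $0$ to the atom. Hence, for every $\nu$,
$$a_\nu A_J+b_\nu B_J\le a_\nu A_J(f_\nu)+b_\nu B_J=\langle\psi_J,\psi_\nu\rangle<1 .$$
At $\nu=0$ this gives $A_J<1$. Let $\nu_1>0$ be the smallest index with $A_{\nu_1}=A_J$. The display and (6) give $B_J<B_{\nu_1}$. Every $\nu$ slightly smaller than $\nu_1$ has $A_\nu>A_J$ and $B_\nu>B_J$. ∎

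*Proof of Corollary 1.* We have $f_0(x)=\varphi(x-m_0)/\Phi(m_0)$, with mean $m_0+\varphi(m_0)/\Phi(m_0)$. This gives the equation for $m_0$. By (4), $J_0=F_0^{-1}$, which is the stated formula. Since $\sigma_0=1$ and $M_0=m_0/\theta$, we get $B_0^2=qm_0^2/\theta^2$. The efficiency statements follow from $A_0=1$ and the proof of Theorem 2(a). As $\theta\to0$, we have $m_0\to0$ and $m_0/\theta\to\varphi(0)/\Phi(0)=\sqrt{2/\pi}$. ∎

## G. Proof of Theorem 3

By Theorem 2(a), the set of guarantees is compact, so $\rho(\theta)$ is well defined. Every guarantee has $A\le1$, which gives $\rho(\theta)\ge H(\theta)>108/125$. The score $J(u)=u$ is bounded and non-constant, so it is not a multiple of any $J_\nu$. Theorem 2(b) then gives $\rho(\theta)<1$.

As $\theta\to1$, we have $m_0\to\infty$, and so
$$B_0^2/B_{tW}^2=m_0^2(1+3q)/(3\theta^2)\to\infty .$$
For $\theta$ near one, the test $T_{J_0}$ therefore shows that $\rho(\theta)=H(\theta)$. The limit follows from Theorem 1.

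Now let $\theta\le1/2$, so that $r\ge1/2$.

*Step 1: a linear bound on $H$.* The quartic in (S3) exceeds $12(1+r)^4$ by $12+16r-3r^2-18r^3-7r^4$, which is non-negative on $[0,1]$. For $1/2\le r\le1$, we also have
$$4r^2(4-r^2)-(1+r)^2(1+2r^2)=(1-r)(6r^3+10r^2-3r-1)\ge0 .$$
Substituting $1-r=\theta(4-r^2)/\{4(1+r)\}$ into (S3) gives
$$H(\theta)-0.864\ \ge\ \frac{81\,\theta}{500}\cdot\frac{r^2(4-r^2)}{(1+r)^2(1+2r^2)}\ \ge\ 0.04\,\theta .$$

*Step 2: an explicit density.* Take $f(x)\propto(2x+3)^2e^{-x^2/2}$ on $(0,\infty)$. Put $\zeta=\sqrt{2/\pi}$ and $Z=13+12\zeta$. The half-normal moments of orders zero to four are $1,\zeta,1,2\zeta,3$. They give
$$\mu_f=\frac{12+17\zeta}Z,\qquad\int x^2f=\frac{21+24\zeta}Z,\qquad f(0)=\frac{9\zeta}Z,\qquad\int\frac{f'^2}f=\frac{21}Z .$$
To five decimals, these are $1.13242$, $1.77851$, $0.31810$ and $0.93025$. Thus
$$V_f\le1.779-1.282\,\theta,\qquad f(0)\le0.319,\qquad v_f\le0.83 .$$
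Put $\kappa=\{H(\theta)(1+3q)/(3V_f)\}^{1/2}$. The inequality
$$(0.864+0.04\,\theta)(4-3\theta)\ \ge\ 3(0.804)^2(1.779-1.282\,\theta)$$
holds at $\theta=0$ and at $\theta=1/2$. Its left side is concave and its right side is linear, so it holds in between. By Step 1, $\kappa\ge0.804$. Hence $\kappa-f(0)\ge\delta$, where $\delta=0.485$.

*Step 3: the bound.* Suppose that $(cA_{tW},cB_{tW})$ is a guarantee. Take $M=0.83/\delta$. Then $qM>f(0)$, so Lemma 3 applies to the coefficients in (S4). With Theorem 1, it gives
$$c\,\sqrt{\frac3{1+3q}}\,\{\kappa-f(0)+qM\}\le\sqrt{v_f+qM^2}\le\sqrt{M(\delta+qM)} .$$
Therefore
$$c^{-2}\ge\frac{3(\delta+qM)}{(1+3q)M}=\frac{3\delta^2/0.83+3q}{1+3q}\ge\frac{0.85+3q}{1+3q}=1-\frac{0.15}{4-3\theta}.$$
∎

## H. Proof of Theorem 4

*Step 1: the Gaussian limit.* The joint law of $(\psi_{J_\nu},z)$ under $P_f$ does not depend on $f$. By Properties 1 and 2 and (6), $(R_1,R_2)$ is asymptotically normal under every alternative (1). Along each unit direction of $\mathcal C$, its limiting covariance matrix is
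$$\Sigma_\nu=\begin{pmatrix}I_\nu&\gamma_\nu\\ \gamma_\nu&1\end{pmatrix},\qquad\gamma_\nu=f_\nu(0)\sqrt{V_\nu/q},\qquad I_\nu=V_\nu v_\nu+\gamma_\nu^2 .$$
The limiting means have the form $(\xi_1\omega,\xi_2\omega)$. We need three facts about $\xi=(\xi_1,\xi_2)$:

- The effect $(0,b')$ gives $\xi=b'(\gamma_\nu,1)$ for every $f$.
- The effect $(a,0)$ at $f=f_\nu$ gives $\xi=\xi^*:=a(I_\nu,\gamma_\nu)$.
- The effect $(a',0)$ with $a'\ge a$ gives, for every $f$,
$$a_\nu\xi_1+b_\nu\xi_2=a'A_{J_\nu}(f)\ge aA_\nu=a_\nu\xi_1^*+b_\nu\xi_2^* .$$

The matrix $\Sigma_\nu$ is continuous on the closed interval $[0,\bar\nu]$. It is positive definite there, because $f_\nu'/f_\nu$ is not constant and so $v_\nu>0$. The Gaussian version of the test is therefore defined at $\bar\nu$ as well, where $\gamma_{\bar\nu}=0$. From now on we work with the Gaussian version.

*Step 2: convexity.* Let $\Psi_\nu(\xi)$ be minus the logarithm of the acceptance probability. The power is an increasing function of $\Psi_\nu$, and by rotation invariance it does not depend on $\omega$.

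The acceptance region is a compact, convex, symmetric subset of $\mathcal C\times\mathcal C$. A convolution of log-concave functions is log-concave (Prékopa, 1973), so $\Psi_\nu$ is convex. It is also even and real analytic, and it tends to infinity with $|\xi|$. It follows that
$$\xi\cdot\nabla\Psi_\nu(\xi)>0\qquad\text{for }\xi\ne0 .$$
Otherwise the even convex function $t\mapsto\Psi_\nu(t\xi)$ would be constant on $[0,1]$, and hence everywhere by analyticity.

Write $(G_1,G_2)=\nabla\Psi_\nu(\xi^*)$. The null distribution function of $L_\nu$ is continuous, and it is strictly increasing on the range of $L_\nu$. So the critical value is continuous in $\nu$. The boundary of the acceptance region has measure zero. By dominated convergence, $G_1$ and $G_2$ are continuous on $[0,\bar\nu]$.

*Step 3: $G_2\ge0$.* Given $R_1=s$, the vector $R_2$ is spherically normal with mean
$$\frac{\gamma_\nu}{I_\nu}\,s+\Big(\xi_2-\frac{\gamma_\nu}{I_\nu}\,\xi_1\Big)\omega .$$
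The second term vanishes at $\xi^*$. The section of the acceptance region at $s$ is a centered ball, possibly empty, whose radius depends only on $|s|$. The conditional rejection probability is thus a smooth non-decreasing function of the squared length of this mean.

Since $\gamma_\nu\ge0$, its derivative in $\xi_2$ at $\xi^*$ has the form $C(|s|)\,s\cdot\omega$ with $C\ge0$. This derivative is bounded in $s$, so we may differentiate under the expectation. When $s\cdot\omega>0$, the density of $R_1$ is larger at $s$ than at $-s$, because $\xi_1^*>0$. The expectation of the derivative is therefore non-negative, and $G_2\ge0$.

*Step 4: choice of $\nu$.* Consider the equation
$$a_\nu G_2-b_\nu G_1=0. \tag{S7}$$
At $\nu=0$, the left side is $G_2\ge0$. At $\nu=\bar\nu$ it is $-G_1$, which is negative by Step 2 because $\xi_2^*=0$. Hence (S7) has a root $\nu<\bar\nu$.

At any root, $\nabla\Psi_\nu(\xi^*)$ is a multiple of $(a_\nu,b_\nu)$. The multiple is positive, since both vectors have a positive inner product with $\xi^*$. By convexity, $\Psi_\nu(\xi)\ge\Psi_\nu(\xi^*)$ on the half-plane
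$$a_\nu\xi_1+b_\nu\xi_2\ge a_\nu\xi_1^*+b_\nu\xi_2^* .$$
By Step 1, this half-plane contains every shift of size at least $a$, for every $f\in\mathcal F$. So $\beta_1$ equals the limiting power at $f_\nu$ with effect $(a,0)$. By Steps 1 and 2, $\beta_2$ equals the limiting power at $f_\nu$ with effect $(0,b)$.

Finally, under $P_{f_\nu}$ the statistic $L_\nu$ differs by $o_P(1)$ from (S2) with $h_1=a\ell_\nu$ and $h_2=bz$. By Property 3, no valid test has a larger value of $w\beta_1+(1-w)\beta_2$. ∎
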